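# Robust Stochastic Optimization: Exact Tails of the Empirical Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far an empirical distributionally robust objective can fall below its population value, for losses in $[0,1]$ and Cressie–Read balls of order $k$ and radius $\rho$. Let $\phi(p)$ be the robust risk of a Bernoulli$(p)$ loss. For $1\le k<2$, $\delta\le 1/2$ and $n\ge C_0(k,\rho)\log(1/\delta)$, the largest possible probability of a shortfall of at least $\phi(1-\delta^{1/n})$ is exactly $\delta$. For the $\chi^2$-divergence, this identity holds for small $\delta$ when $\rho>1/2$ and fails when $\rho<1/2$. It also fails for all $k>2$. For every order, radius and sample size, we give a two-sided bound whose leading constant is optimal as $\delta\to0$, uniformly in these three parameters.

## 1. Introduction

A model trained to withstand distribution shift must be evaluated on a finite sample. The robust objective emphasizes rare inputs with large loss, and a sample tends to miss those inputs. We study how optimistic the resulting estimate can be.

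Consider the problem
$$
\operatorname*{minimize}_{x\in\mathcal X}\ \sup_{P'\ll P_0}\big\{\mathbb E_{P'}[\ell(x;\xi)]: D_{f_k}(P'\|P_0)\le\rho\big\},\qquad f_k(u)=\frac{u^k-ku+k-1}{k(k-1)}. \tag{1}
$$
Here $D_f(P'\|P_0)=\int f(dP'/dP_0)\,dP_0$, $\rho>0$ and $k\ge1$. The limit $f_1(u)=u\log u-u+1$ gives the KL-divergence. Fix $x$, and let $Z=\ell(x;\xi)\in[0,1]$ have law $P$. Write $R(P)$ for the supremum in (1), and $\hat R_n=R(\hat P_n)$ for its value at the empirical law of $n$ independent draws.

Let $\phi(p)=R(\mathrm{Bernoulli}(p))$. A Bernoulli$(p)$ sample is identically zero with probability $(1-p)^n$, and then $\hat R_n$ is too small by $\phi(p)$. Our main result, Theorem 2, shows that in the range given in the abstract no distribution is worse:
$$
\max_P\ \mathbb P\big(R(P)-\hat R_n\ge\phi(1-\delta^{1/n})\big)=\delta. \tag{2}
$$
This is an equality at finite $n$, over all laws on $[0,1]$. Theorem 1 covers all $k$, $\rho$ and $n$, up to a factor that tends to one as $\delta\to0$.

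In *Learning the Tails*, Duchi and Namkoong bound $|\hat R_n-R(P)|$ for $k>1$ by a quantity of order $n^{-\min\{1-1/k,\,1/2\}}\sqrt{\log(1/\delta)}$. Duchi & Namkoong (2021) show that the power of $n$ is minimax optimal, and Levy et al. (2020) bound the bias for $\chi^2$ balls. Li (2026) treats general divergences and finds the order of the sample complexity for the common ones, including KL. For the 0–1 loss, Aigner-Horev et al. (2026) obtain the dependence on $\rho$ by analyzing $\phi$, a map familiar from robust chance constraints (Jiang & Guan, 2016). The unseen rare event is a standard lower-bound example in this literature, where upper and lower bounds differ by constant or logarithmic factors. Our model for a sharp statement is the theorem of Hoeffding (1963) that Bernoulli variables give the worst tail exponent for a sample mean. The nonlinearity of $R$ makes the lower tail a union of linear events, and (2) leaves no room for a union bound. An inequality of Ming et al. (2026) is one of the tools with which we avoid it.

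## 2. Convex Reformulation and a Two-Point Reduction

We write $PY=\mathbb E_P[Y]$, and $R_P(V)$ for the robust risk of a bounded function $V$ of $Z$. The map $R_P$ is monotone and positively homogeneous, and it commutes with adding constants. Let $\mathrm{kl}$ be the binary KL-divergence. Throughout,
$$
\Lambda=\log(1/\delta),\qquad \kappa=\Lambda/n,
$$
and for $k>1$,
$$
m=\frac{k}{k-1},\qquad a=(k(k-1)\rho)^{1/k},\qquad c=(1+a^k)^{1/k}.
$$

**Lemma 1** (Shapiro, 2017; Duchi & Namkoong, 2021). *We have*
$$
R_P(V)=\inf_{\lambda>0,\,\eta\in\mathbb R}P\big[\lambda f_k^*((V-\eta)/\lambda)+\lambda\rho+\eta\big].
$$
*For $k>1$ the integrand has the form $A(V-\eta')_+^m+B$ with $A>0$. Eliminating one variable gives*
$$
R_P(V)=\begin{cases}\min_{x\in\mathbb R}\{c\|(V+x)_+\|_{m,P}-x\},&k>1,\\[2pt] \inf_{x>0}\{x\rho+x\log Pe^{V/x}\},&k=1.\end{cases}\tag{3}
$$

Thus $R$ is an infimum of linear functionals of $P$. In particular $\phi$ is concave. It is also nondecreasing, with $\phi(0)=0$ and $\phi(p)\ge p$.

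Since $f_k$ is superlinear, $\phi(p)\to0$ as $p\to0$, so $\phi$ is continuous. For small $p$ the divergence constraint is active. It reads $\phi^kp^{1-k}+(1-\phi)^k(1-p)^{1-k}=c^k$ for $k>1$, and $\mathrm{kl}(\phi\|p)=\rho$ for $k=1$. Hence, as $p\to0$,
$$
\phi(p)\sim ap^{1/m}\quad(k>1),\qquad \phi(p)\sim\frac{\rho}{\log(1/p)}\quad(k=1).\tag{4}
$$
For $k=2$ we have $\phi(p)=\min\{1,\,p+\sqrt{2\rho p(1-p)}\}$.

Define
$$
\omega(\kappa)=\max\{|\phi(p)-\phi(q)|:\mathrm{kl}(q\|p)\le\kappa\}.
$$
Some maximizer has $q\le p$ and $p+q\le1$. Indeed, if $p+q>1$, passing to $(1-q,1-p)$ preserves the divergence and, by concavity, does not decrease the increment. If $p+q\le1$ and $q>p$, we may swap the two, because
$$
\mathrm{kl}(q\|p)-\mathrm{kl}(p\|q)=\int_p^q\frac{p+q-2u}{u(1-u)}\,du\ge0,
$$
as one sees by pairing $u$ with $p+q-u$. Replacing $p$ by $sp+(1-s)q$ in such a maximizer gives
$$
\omega(s\kappa)\ge s\,\omega(\kappa)\qquad(0<s\le1).\tag{5}
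$$

The next lemma shows that this Bernoulli quantity controls all bounded losses.

**Lemma 2.** *If $P,Q$ are laws on $[0,1]$ with $\mathrm{KL}(Q\|P)\le\kappa$, then $|R(P)-R(Q)|\le\omega(\kappa)$.*

**Proof** Assume first that $k>1$. Let $\mathsf D$ denote either $\mathrm{KL}(P_2\|P_1)$ or $\mathrm{KL}(P_1\|P_2)$. Fix an integrand $\psi_2(z)=A_2(z-\eta_2)_+^m+B_2$ from Lemma 1. It suffices to show that
$$
\max\{R(P_1)-P_2\psi_2:\mathsf D\le\kappa\}\le\omega(\kappa).\tag{6}
$$
The feasible set is convex and weakly compact. By (3), $R(P_1)$ is the minimum of $F(\eta,P_1)=\eta+c\|(Z-\eta)_+\|_{m,P_1}$, attained in $[-1/(c-1),1]$. The function $F$ is continuous, convex in $\eta$ and concave in $P_1$. The minimax theorem (Sion, 1958) therefore gives a saddle point $(\eta_1;P_1,P_2)$ of $F(\eta,P_1)-P_2\psi_2$.

Suppose $P_1(Z>\eta_1)=0$, and put $b=\eta_1=R(P_1)$. Dividing $F(\eta,P_1)-\eta\ge b-\eta$ by $b-\eta$ and letting $\eta\uparrow b$ gives $P_1(Z=b)\ge c^{-m}$. Since $\phi(c^{-m})=1$,
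$$
R(P_1)-P_2\psi_2\le R(P_1)-R(P_2)\le b\big[\phi(P_1(Z\ge b))-\phi(P_2(Z\ge b))\big].
$$
This is at most $\omega(\kappa)$ by data processing.

Otherwise $\eta_1<1$ and $F(\eta_1,\cdot)$ is differentiable at $P_1$. The pair then maximizes the linearization $P_1\psi_1-P_2\psi_2$ over the feasible set, where $\psi_1=A_1(z-\eta_1)_+^m$ with $A_1>0$. By Slater's condition, it maximizes $P_1\psi_1-P_2\psi_2-\gamma\mathsf D$ over all pairs, for some $\gamma\ge0$. If $\gamma=0$, then $P_1$ is the point mass at $1$, and the last display applies with $b=1$.

Let $\gamma>0$. If $\mathsf D=\mathrm{KL}(P_2\|P_1)$, the Gibbs variational formula shows that $P_2\propto e^{-\psi_2/\gamma}P_1$ and that $P_1$ maximizes $P_1\psi_1+\gamma\log P_1e^{-\psi_2/\gamma}$. In the other direction, $P_1\propto e^{\psi_1/\gamma}P_2$ and $P_2$ maximizes $\gamma\log P_2e^{\psi_1/\gamma}-P_2\psi_2$. By first-order optimality, both laws are concentrated on the maximizers in $[0,1]$ of
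$$
J=\psi_1+\beta e^{-\psi_2/\gamma}\qquad\text{or}\qquad J=\beta e^{\psi_1/\gamma}-\psi_2,
$$
respectively, for some $\beta>0$. For $z>\max\{\eta_1,\eta_2\}$, the derivative $J'(z)$ has the sign of
$$
H(z)=(m-1)\log\frac{z-\eta_1}{z-\eta_2}+\frac{\psi_i(z)}\gamma+\text{const},
$$
with $i=2$ or $i=1$, respectively.

- If $\eta_1<\eta_2$, then $H$ is strictly convex. So $J$ is constant up to $\eta_1$ and increasing on $[\eta_1,\eta_2]$, and the signs of $J'$ beyond $\eta_1$ form a subsequence of $+,-,+$. There are at most two maximizers.
- If $\eta_1\ge\eta_2$, then $H$ is strictly increasing. So $J$ is constant up to $\eta_2$, after which the signs of $J'$ form a subsequence of $-,+$. The maximizers lie in $[0,\eta_2\vee0]\cup\{1\}$. Move all mass in this interval to its right endpoint. This preserves $P_2\psi_2$ and feasibility, and does not decrease $R(P_1)$.

Hence (6) has a maximizing pair supported on two points $z_0<z_1$. Its value is at most $(z_1-z_0)[\phi(P_1\{z_1\})-\phi(P_2\{z_1\})]\le\omega(\kappa)$.

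Finally, let $k\downarrow1$. Then $f_k\to f_1$ uniformly on compact sets. Since $\rho>0$, the robust risks converge for finitely supported laws, and by rounding $Z$ they converge for all laws. The monotone functions $\phi$ converge uniformly because their limit is continuous. The inequality passes to the limit. $\square$

## 3. Convergence of the Empirical Objective

Lemma 2 does not apply directly to $\hat P_n$, since $\mathrm{KL}(\hat P_n\|P)$ may be infinite. We therefore reweight the sample, as in empirical likelihood (Owen, 1988); see Agrawal et al. (2021) for related confidence intervals for conditional value-at-risk. In this section $C$ denotes universal constants, and
$$
\varepsilon_\delta=C\Lambda^{-1/3}\log(e\Lambda).
$$

We use two standard bounds. First, if $n\hat u$ is Binomial$(n,u)$, the Chernoff bound and $\mathrm{kl}(v\|u)\ge(\sqrt v-\sqrt u)^2$ give $\mathbb P(n(\sqrt{\hat u}-\sqrt u)^2\ge y)\le2e^{-y}$. Integrating,
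$$
\mathbb E\exp\big(\tfrac n2(\sqrt{\hat u}-\sqrt u)^2\big)\le3.\tag{7}
$$
Second, if $\hat\pi$ is the empirical law of $n$ draws from a law $\pi$ on $N$ points, then by Agrawal (2020, Theorem I.3),
$$
\mathbb E\exp\big(\theta n\,\mathrm{KL}(\hat\pi\|\pi)\big)\le(1-\theta)^{-(N-1)}\qquad(0\le\theta<1).\tag{8}
$$

**Lemma 3.** *Let $\delta\le1/e$. With probability at least $1-\delta$, there is a law $P^\dagger$ on $[0,1]$ such that*
$$
\mathrm{KL}(\hat P_n\|P^\dagger)\le(1+\varepsilon_\delta)\kappa\quad\text{and}\quad|R(P^\dagger)-R(P)|\le\varepsilon_\delta\,\omega(\kappa)\ \text{ for all }k\ge1,\ \rho>0.
$$

**Proof** Write $\omega=\omega(\kappa)$, and extend $\phi$ by $1$ beyond $1$. For $v\le1/2$, consecutive points $p_j=(j/J)^2v$, $0\le j\le J$, satisfy
$$
\mathrm{kl}(p_{j-1}\|p_j)\le\frac{(p_j-p_{j-1})^2}{p_j(1-p_j)}\le\frac{8v}{J^2}.
$$
So $\phi(v)\le\lceil\sqrt{8v/\kappa}\,\rceil\,\omega$. Taking $v=(u\wedge1)/2$ and using concavity,
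$$
\phi(u)\le6\omega\sqrt{u/\kappa}\qquad(u\ge\kappa).\tag{9}
$$

Let $S(z)=P(Z>z)$. We use the representation (Kusuoka, 2001)
$$
R(P)=\sup_h\int_0^1h(S(z))\,dz,
$$
where $h(u)=\int_0^uL$ ranges over integrals of nonincreasing densities $L$ on $[0,1]$ with $\int f_k(L)\le\rho$. It follows by writing $Z$ as a nonincreasing function of a uniform variable and rearranging the likelihood ratio. Each $h$, extended by $1$ beyond $1$, is concave and at most $\phi$.

Split $[0,1]$ into $N=\lceil\Lambda^{2/3}\rceil$ equal intervals $I_j$, with masses $\pi_j$ and sample counts $n_j=n\hat\pi_j$. Let $P^\dagger$ spread mass $\pi_j$ equally over the observations in $I_j$, placing it at the midpoint if there are none. Then $\mathrm{KL}(\hat P_n\|P^\dagger)=\mathrm{KL}(\hat\pi\|\pi)$. By (8) with $\theta=\Lambda/(\Lambda+N)$, with probability at least $1-\delta/2$,
$$
n\,\mathrm{KL}(\hat\pi\|\pi)\le(1+N/\Lambda)\big(\Lambda+\log2+N\log(1+\Lambda/N)\big)\le(1+\varepsilon_\delta)\Lambda.
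$$

Let $S_j$ and $\hat S_j$ be the true and empirical survival functions conditional on $I_j$. Set
$$
X_j=Nn_j\int_{I_j}\big(\hat S_j^{1/2}-S_j^{1/2}\big)^2dz,
$$
with $X_j=0$ if $n_j=0$. Given the counts, the $X_j$ are independent, and each $e^{X_j/2}$ has mean at most $3$ by (7) and Jensen's inequality. Thus $\sum_jX_j\le C\Lambda$ with probability at least $1-\delta/2$. Neither of these two events involves $k$ or $\rho$.

On their intersection we bound $\int|h(S^\dagger)-h(S)|$, where $S^\dagger$ is the survival function of $P^\dagger$. On $I_j$ we have $S=u_j+\pi_jS_j$ and $S^\dagger=u_j+\pi_j\hat S_j$, where $u_j=\sum_{i>j}\pi_i$.

A cell with $\hat\pi_j<\pi_j/2$ has $\hat\pi_j\log(\hat\pi_j/\pi_j)-\hat\pi_j+\pi_j\ge\pi_j/7$. These cells therefore have total mass at most $C\kappa$. By concavity and (9), they contribute at most $h(C\kappa)/N\le C\omega/N$.

On the remaining cells, write $h(u)=h(u\wedge\kappa)+h(u\vee\kappa)-h(\kappa)$. The contribution of the first term telescopes to at most $h(\kappa)/N\le6\omega/N$. By (9) and $uh'(u)\le h(u)$, the map $v\mapsto h(v^2\vee\kappa)$ is Lipschitz with constant $12\omega/\sqrt\kappa$. Moreover,
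$$
|\sqrt{S^\dagger}-\sqrt S|\le\sqrt{\pi_j}\,\big|\hat S_j^{1/2}-S_j^{1/2}\big|\quad\text{and}\quad\pi_j\le2n_j/n.
$$
By Cauchy–Schwarz, the second term contributes at most
$$
\frac{12\omega}{\sqrt\kappa}\Big(\frac2{nN}\sum_jX_j\Big)^{1/2}\le\frac{C\omega}{\sqrt N}.
$$
These bounds are uniform in $h$, which proves the lemma. $\square$

Combining Lemmas 2 and 3 gives the optimal leading constant for the whole family.

**Theorem 1.** *Let $n\ge1$, $k\ge1$ and $\rho>0$.*

*(a) For every $P$ and every $\delta\in(0,1)$, $\ \mathbb P(\hat R_n-R(P)>\omega(\kappa))\le\delta$.*

*(b) For every $P$ and every $\delta\le1/e$, with probability at least $1-\delta$,*
$$
|\hat R_n-R(P)|\le(1+\varepsilon_\delta)\,\omega(\kappa)\quad\text{simultaneously for all }k\ge1,\ \rho>0.
$$

*(c) For every $\delta\le1/e$, some Bernoulli law $P$ has $\mathbb P\big(R(P)-\hat R_n\ge(1-\varepsilon_\delta)\,\omega(\kappa)\big)>\delta$.*

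**Proof** For (a) we use the conditioning argument of Csiszár (1984). Suppose the event $E$ in question has probability greater than $\delta$. Let $Q=\mathbb E[\hat P_n\mid E]$, the common marginal of the conditioned sample. Superadditivity of relative entropy gives $n\,\mathrm{KL}(Q\|P)\le\log(1/\mathbb P(E))<\Lambda$. By Lemma 1, $R(Q)\ge\mathbb E[\hat R_n\mid E]>R(P)+\omega(\kappa)$. This contradicts Lemma 2.

Part (b) follows from Lemmas 2 and 3 and from (5), after enlarging $C$.

For (c) we may assume $\Lambda$ is large, since otherwise $\varepsilon_\delta\ge1$ and a constant loss suffices. Take a maximizer of $\omega(\kappa)$ with $q\le p$ and $q\le1/2$. Let $\epsilon=\Lambda^{-1/3}$, $Q=\mathrm{Bernoulli}(q)$ and $P=\mathrm{Bernoulli}((1-\epsilon)p+\epsilon q)$. On the event $E$ that the sample mean is at most $q$, we have $R(P)-\hat R_n\ge(1-\epsilon)\omega(\kappa)$.

A binomial with success probability above $1/n$ is at least its mean with probability above $1/4$ (Greenberg & Mohri, 2014). Applied to the number of zeros, this gives $Q^n(E)\ge1/4$ for $n\ge3$. For $n\le2$, use $(1-q)^n\ge1/4$.

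The variable $Y=\log(dQ/dP)$ satisfies $Y\le\log(1/\epsilon)$, $QY\le(1-\epsilon)\kappa$ and $Qe^{-Y}\le1$. Since $e^{-y}-1+y\ge y^2/(2+y_+)$, we get $QY^2\le(2+\log(1/\epsilon))\kappa$. Chebyshev's inequality and a change of measure now give
$$
P^n(E)\ge\tfrac18\exp\Big(-(1-\epsilon)\Lambda-\sqrt{8(2+\log(1/\epsilon))\Lambda}\Big)>\delta.\qquad\square
$$

## 4. The Exact Tail

We now remove the error term. In Lemmas 5 and 6, $k\in[1,2]$ and $\rho$ are fixed, and constants may depend on them. Define
$$
g(s)=(1+s)_+^m,\ \ \alpha=c^{-m}\quad(k>1),\qquad g(s)=e^s,\ \ \alpha=e^{-\rho}\quad(k=1).
$$
Then $\alpha<1$, and $\sqrt g$ is convex because $k\le2$.

Call $d\ge0$ a *certificate* for $V$ if either $d>0$ and $\hat P_n\,g(V/d)\le\alpha$, or $d=0$ and $V\le0$ on the sample. For $k>1$ this says $c\|(V+d)_+\|_{m,\hat P_n}\le d$. By (3), a certificate exists whenever $R_{\hat P_n}(V)\le0$. (For $k=1$, the infimum in (3) is either attained or equal to the sample maximum.)

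We treat small and large certificates separately. For the small ones we need the following inequality, whose short proof we reproduce.

**Lemma 4** (Ming et al., 2026). *If $X_1,\dots,X_n\ge0$ are independent with means at most $1$, then for $y>1$,*
$$
\mathbb P\Big(\max_{\lambda\in[0,1]}\prod_i(1-\lambda+\lambda X_i)\ge y\Big)\le1/y.
$$

**Proof** Let $M_j$ be the average of all products of $j$ distinct variables, with $M_0=1$. Let $M_j^{(i)}$ be the same average with $X_i$ omitted. The product in the statement equals $\sum_j\binom nj\lambda^j(1-\lambda)^{n-j}M_j\le\max_jM_j$. Also
$$
M_{j+1}-M_j=\frac1n\sum_i(X_i-1)M_j^{(i)}.
$$
Let $\tau$ be the first $j$ with $M_j\ge y$. The indicator of $\{\tau>j\}$ is nonincreasing in $X_i$. Conditioning on the other variables and applying Chebyshev's association inequality gives $\mathbb E[(M_{j+1}-M_j)1\{\tau>j\}]\le0$. Hence $\mathbb EM_{\tau\wedge n}\le1$, and Markov's inequality completes the proof. $\square$

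**Lemma 5.** *There are $p_0,\epsilon_0>0$ with the following property. Let $0<p\le p_0$, and let $V\le1$ be bounded with $R_P(V)\ge\phi(p)$. Then for every $n$,*
$$
\mathbb P\big(V\text{ has a certificate }d\le\epsilon_0\phi(p)\big)\le(1-p)^n.
$$

**Proof** Let $D$ be a minimizing $x$ in (3) for a Bernoulli$(p)$ variable, and put $G=g(1/D)-1$. We claim that for small $p$,
$$
D\asymp\phi(p),\qquad 1\le G\le C/p.\tag{10}
$$
For $k>1$, every $x\le0$ gives a value of at least $\min\{1,cp^{1/m}\}$, which exceeds $\phi(p)$ by (4) and $a<c$. Every $x>0$ gives a value of at least $\max\{(c-1)x,\ cp^{1/m}-x\}$. So $cp^{1/m}-\phi(p)\le D\le\phi(p)/(c-1)$, and (10) follows. For $k=1$, the worst-case law is the exponential tilt with parameter $1/D$. Thus $e^{1/D}=\phi(p)(1-p)/(p(1-\phi(p)))$, and (10) again follows from (4).

Define
$$
T=\frac{g(V/D)-1}{G}\le1.
$$
At $x=D$, the objective in (3) is a strictly increasing function of $PT$ that equals $\phi(p)$ when $PT=p$. The hypothesis therefore gives $PT\ge p$.

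Let $Q=\hat P_n$. We show that a certificate $d\le\epsilon_0\phi(p)$ yields some $\theta\in[0,1]$ with
$$
Q\log(1-\theta T)\ge\log\frac{1-\theta p}{1-p}.\tag{11}
$$
If $d=0$, then $T\le0$ on the sample and $\theta=1$ works.

Otherwise put $u=d/D\le C\epsilon_0$. Fix $b>0$ with $g(-b)\le(1-\alpha)/2$, and set
$$
U=(V/d)\vee(-b),\qquad\bar T=\frac{g(uU)-1}{G}.
$$
Then $T\le\bar T\le1$ and $Qg(U)\le(1+\alpha)/2$. Convexity gives $g(uU)-1\le u(g(U)-1)$, so
$$
Q\bar T\le-\frac{(1-\alpha)u}{2G}.
$$
Where $U<0$, we have $|g(uU)-1|\le g'(0)bu$. Where $U\ge0$, convexity of $\sqrt g$ and $uU\le1/D$ give
$$
(g(uU)-1)^2=\big(\sqrt{g(uU)}-1\big)^2\big(\sqrt{g(uU)}+1\big)^2\le u^2g(U)\cdot4(G+1).
$$
Consequently $Q\bar T^2\le Cu^2/G$.

Take $\theta=1-u^2\ge1/2$. The function $(-\log(1-y)-y)/y^2=\int_0^1s(1-sy)^{-1}ds$ is increasing on $y<1$. So $\log(1-y)\ge-y-8y^2\log(1/u)$ for all $y\le\theta$. For $\epsilon_0$ small enough, (10) then gives
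$$
Q\log(1-\theta T)\ge\frac{(1-\alpha)u/4-Cu^2\log(1/u)}{G}\ge2u^2p\ge\log\frac{1-\theta p}{1-p}.
$$
This proves (11).

Finally, $X=(1-T)/(1-p)$ is nonnegative with mean at most $1$. For $\lambda=\theta(1-p)/(1-\theta p)\in[0,1]$ we have $1-\lambda+\lambda X=(1-\theta T)/(1-\theta p)$. Thus (11) says that $\prod_i(1-\lambda+\lambda X_i)\ge(1-p)^{-n}$, and Lemma 4 applies. $\square$

To handle large certificates, we show that any law violating (2) would have almost no mass appreciably below the threshold $R(P)-\phi(1-\delta^{1/n})$. Set
$$
p=1-e^{-\kappa},\qquad t=\phi(p),\qquad r=R(P)-t,\qquad W=Z-r,\qquad E=\{\hat R_n\le r\}.
$$
Then $R_P(W)=t$, and $W$ has a certificate on $E$. If $E$ is nonempty, then $r\in[0,1]$ and $|W|\le1$.

**Lemma 6.** *Suppose $1\le k<2$, or $k=2$ and $\rho>1/2$. Consider a sequence of triples $(n,\delta,P)$ with $\kappa\to0$, $\delta\le1/2$ and $\mathbb P(E)>\delta$. If $k=2$, assume also that $\delta\to0$. Then along a subsequence, $P(W<-\epsilon t)\to0$ for every $\epsilon>0$.*

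**Proof** *Step 1: choosing a sample.* Let $K=\log(1/\kappa)$. Let $\Gamma=\int_0^1(\hat S^{1/2}-S^{1/2})^2dz$, where $\hat S$ is the empirical survival function. By (7) and Jensen's inequality, $\Gamma\le K\kappa$ except with probability $3\delta^{K/2}$.

For a nonnegative, nondecreasing Lipschitz function $Y$ on $[0,1]$, we have $PY=Y(0)+\int Y'S$. On the event $\Gamma\le K\kappa$, the triangle inequality in $\mathbb R\oplus L^2$ gives, for all such $Y$ and with $Q=\hat P_n$,
$$
|\sqrt{PY}-\sqrt{QY}|\le\sqrt{\|Y'\|_\infty K\kappa}.\tag{12}
$$

For $k>1$, put $w=p^{1/m}$, so that $t\sim aw$. Put $\tau=\sqrt w$ and $Y_0=(W_+^m-\tau^m)_+\in[0,1]$. For $\zeta>0$, the relative-entropy bound of Hoeffding (1963, Theorem 1) shows that, except with probability $\delta^{1+\zeta}$,
$$
QY_0\ge PY_0\quad\text{or}\quad\mathrm{kl}(QY_0\|PY_0)\le(1+\zeta)\kappa.\tag{13}
$$
Since $\delta\le1/2$ and $K\to\infty$, we can choose $\zeta\to0$ with $\delta^{1+\zeta}+3\delta^{K/2}\le\delta$. When $k=2$ we have $\delta\to0$, so we can make this sum at most $\delta/2$ and also apply Lemma 3 at level $\delta/2$.

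Because $\mathbb P(E)>\delta$, some sample in $E$ has all these properties. Fix one, with empirical law $Q$ and a certificate $d$ for $W$. As $W\ge-1$, we have $d\le C$.

*Step 2: the case $k=1$.* Let $x=1/(K-\sqrt K)$, so that $x\rho\sim t$ by (4). For every $y\ge x$, the right side of (12) for $Y=e^{W/y}$ is at most $Ke^{-\sqrt K/2}=o(t)$. If $d\ge x$, then (3) gives
$$
t\le d\rho+2d\log\big(e^{-\rho/2}+o(t)\big)=o(t),
$$
which is impossible. So eventually $d<x$.

Now $t\le x\rho+x\log Pe^{W/x}$ and (12) imply $Qe^{W/x}\ge1-o(1)$. Jensen's inequality and the certificate give
$$
Qe^{W/x}\le e^{-\rho d/x},\qquad Qe^{W_+/x}\le2^{d/x}.
$$
Hence $d/x\to0$ and $Qe^{W_+/x}\to1$. Since $e^{W/x}=e^{W_+/x}+e^{-W_-/x}-1$, we obtain $Qe^{-W_-/x}\to1$. By (12), $Pe^{-W_-/x}\to1$, which is the claim.

*Step 3: bounding the certificate for $k>1$.* Let $X=(W+d)_+$, so that $\|X\|_{m,Q}\le d/c$.

Suppose $k<2$, so that $m>2$. For $d>0$, (3) and (12) give
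$$
t\le c\big[(d/c)^{m/2}+C\sqrt{K\kappa}\big]^{2/m}-d\le Cd^{1-m/2}\sqrt{K\kappa}.
$$
Thus $d\le CwK^{1/(m-2)}$.

Suppose $k=2$. The formula for $\phi$ is Lipschitz in $(\sqrt p,\sqrt{1-p})$, so $\omega(\kappa)=O(\sqrt\kappa)=O(t)$. Lemma 3 provides $P^\dagger$ with
$$
\mathrm{KL}(Q\|P^\dagger)\le\kappa'=(1+o(1))\kappa,\qquad R_{P^\dagger}(W)\ge t'=(1-o(1))t.
$$
Let $\nu=\|X\|_{2,P^\dagger}$. By (3), $\|X\|_{2,Q}\le d/c\le\nu-t'/c$. The variable $X$ takes values in an interval $[b,b+1]$ with $0\le b\le C$, so
$$
\operatorname{Var}_{P^\dagger}(X^2)\le((b+1)^2-\nu^2)(\nu^2-b^2)=\nu^2-(\nu^2-b(b+1))^2\le\nu^2.
$$
Bernstein's moment generating function bound and the variational formula for KL give $P^\dagger X^2-QX^2\le\nu\sqrt{2\kappa'}+C\kappa'$. Therefore
$$
\nu\big(2t'/c-\sqrt{2\kappa'}\big)\le C\kappa.
$$
The bracket is $(2a/c-\sqrt2+o(1))\sqrt\kappa$, and $2a/c>\sqrt2$ exactly when $\rho>1/2$. So $d\le c\nu=O(w)$.

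*Step 4: the limiting inequality for $k>1$.* For $x\ge0$, let $B_x=((W\wedge\tau)+x)_+^m$. Comparing derivatives on $\{W>\tau\}$ gives
$$
B_x+Y_0\le(W+x)_+^m\le B_x+(1+x/\tau)^{m-1}Y_0.\tag{14}
$$
Define
$$
\beta=(PB_d/p)^{1/m},\qquad s=QY_0/p,\qquad s'=\max\{PY_0,QY_0\}/p.
$$
By (13),
$$
(\sqrt{s'}-\sqrt s)^2\le s\log(s/s')-s+s'\le1+o(1).\tag{15}
$$
The first inequality is strict unless $s=0$ or $s=s'$.

By (14), $QB_d+QY_0\le(d/c)^m$. Step 3 then bounds $d/w$, $QB_d/p$, $s$ and $s'$ by a power of $K$. Since $\|B_d'\|_\infty=O(\tau^{m-1})$, (12) gives $PB_d=QB_d+o(p)$. Hence
$$
d/w\ge c(\beta^m+s)^{1/m}-o(1).
$$
Let $v\ge\beta$ with $v-\beta=O(1)$, and take $x=d+(v-\beta)w$. Minkowski's inequality gives $PB_x\le v^mp$, so (14) gives $P(W+x)_+^m\le(v^m+s'+o(1))p$. Substituting in (3) and dividing by $w$,
$$
a\le\Psi(v,s')-\Psi(\beta,s)+o(1),\qquad\text{where }\Psi(v,s)=c(v^m+s)^{1/m}-v.\tag{16}
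$$

The quantity $\beta^m+s$ is bounded. For $k=2$ this follows from $d=O(w)$. For $k<2$, if it tended to infinity along a subsequence, then (15) and (16) with $v=\beta$ would give $a\le C(\beta^m+s)^{1/m-1/2}+o(1)\to0$. Pass to a subsequence on which $\beta,s,s'$ converge, and use the same letters for the limits.

By Hölder's inequality, $\min_{v\ge0}\Psi(v,s)=as^{1/m}$, attained at $v=(s/a^k)^{1/m}$. Let $v_0=(s'/a^k)^{1/m}$, and apply (16) with $v=\beta\vee v_0$. Since $\Psi(v,s')-\Psi(v,s)$ is nonincreasing in $v$,
$$
a\le\Psi(v_0,s')-\Psi(\beta\wedge v_0,s)\le a\big(s'^{1/m}-s^{1/m}\big)\le a\big(\sqrt{s'}-\sqrt s\big)^{2/m}\le a.
$$
Equality holds throughout. By (15), $s=0$ and $s'=1$, so $v_0>0$. Then $\Psi(\beta\wedge v_0,0)=(c-1)(\beta\wedge v_0)$ vanishes, so $\beta=0$.

Finally, take $x=v_0w$ in (3) and (14). Since $a=\Psi(v_0,1)$, we get $(PB_x)^{1/m}\ge(v_0-o(1))w$. Pointwise, $B_x^{1/m}\le B_d^{1/m}+(x-W_-)_+$. As $\beta=0$, it follows that
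$$
\|(v_0-W_-/w)_+\|_{m,P}\ge v_0-o(1).
$$
Thus $W_-/w\to0$ in probability. $\square$

We can now prove the main result.

**Theorem 2.** *Suppose $1\le k<2$ and $\rho>0$, or $k=2$ and $\rho>1/2$. There are constants $C_0,\delta_0>0$ depending only on $(k,\rho)$, with $\delta_0=1/2$ when $k<2$, such that the following holds. For all $\delta\in(0,\delta_0]$ and $n\ge C_0\log(1/\delta)$, the number $t=\phi(1-\delta^{1/n})$ satisfies*
$$
\max_P\ \mathbb P\big(R(P)-\hat R_n\ge t\big)=\delta,\qquad\sup_P\ \mathbb P\big(\hat R_n-R(P)>t\big)\le\delta,
$$
*where $P$ ranges over all laws on $[0,1]$. If $k>2$, or if $k=2$ and $\rho<1/2$, no choice of $C_0$ and $\delta_0$ makes the equality hold throughout this range.*

**Proof** The law Bernoulli$(p)$ attains probability $(1-p)^n=\delta$. If no constants give the matching upper bound, there is a sequence as in Lemma 6, and we pass to the subsequence it provides.

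Put $V=(1+r)W$ and $p'=(1+r)p$. Then $V\le1-r^2\le1$, and concavity gives $R_P(V)=(1+r)t\ge\phi(p')$. A certificate $d\le\epsilon_0t/2$ for $W$ gives the certificate $(1+r)d\le\epsilon_0\phi(p')$ for $V$. By Lemma 5, this has probability at most $(1-p')^n$.

For the remaining certificates, choose $\gamma>0$ with $g(-\gamma)=\sqrt\alpha$, and let $\epsilon=\gamma\epsilon_0/2$. By Markov's inequality, a certificate $d>\epsilon_0t/2$ forces
$$
\hat P_n(W<-\epsilon t)\ge1-\sqrt\alpha.
$$
By Lemma 6 and Hoeffding's inequality, this eventually has probability at most $e^{-n/C}$. Since $W\ge-r$, it is impossible unless $r>\epsilon t$. Using $1-p'\le(1-p)(1-pr)$, we obtain
$$
\mathbb P(E)\le\delta e^{-npr}+e^{-n/C}\,1\{r>\epsilon t\}.
$$
If $r\le\epsilon t$, the right side is at most $\delta$. Suppose $r>\epsilon t$. Eventually $np\ge1/2$, so the first term is at most $\delta(1-\epsilon t/4)$. The second is $\delta e^{-n(1/C-\kappa)}=o(\delta t)$, because $t\ge p\ge1/(2n)$ and $n\to\infty$. In both cases $\mathbb P(E)\le\delta$ eventually. This contradiction proves the equality.

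Next, fix $\kappa\le1/C_0$ and let $n\to\infty$ with $\delta=e^{-n\kappa}$, so that $t$ stays fixed. Comparing the equality with Theorem 1(c) shows that
$$
\omega(\kappa)\le\phi(1-e^{-\kappa})\qquad(\kappa\le1/C_0).\tag{17}
$$
Theorem 1(a) now gives the bound on the upper tail.

For the converse, the equality would imply (17) for any $k$. At every $u\in(0,1)$ where $\phi$ is differentiable, a Taylor expansion of $\mathrm{kl}$ gives
$$
\liminf_{\kappa\to0}\frac{\omega(\kappa)}{\sqrt\kappa}\ge\phi'(u)\sqrt{2u(1-u)}.
$$
The right side is positive for some $u$. If $k>2$, this contradicts (17), because $\phi(1-e^{-\kappa})=o(\sqrt\kappa)$ by (4). If $k=2$, take $u=(1-a/c)/2<c^{-2}$. The right side is then $\sqrt{\rho+1/2}$, while $\phi(1-e^{-\kappa})\sim\sqrt{2\rho\kappa}$. This contradicts (17) when $\rho<1/2$. $\square$

## 5. Examples

In the range of Theorem 2, $|\hat R_n-R(P)|\le t$ with probability at least $1-2\delta$. The threshold takes the following forms, where asymptotics refer to $\Lambda/n\to0$.

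| Divergence | Threshold $t$ |
|---|---|
| KL | $\sim\rho/\log(n/\Lambda)$ |
| $1<k<2$ | $\sim(k(k-1)\rho)^{1/k}(\Lambda/n)^{1-1/k}$ |
| $\chi^2$ with $\rho>1/2$ | $\min\{1,\,p+\sqrt{2\rho p(1-p)}\}$, where $p=1-\delta^{1/n}$ |

For $1<k<2$, the factor $\sqrt{\log(1/\delta)}$ in the bound of Duchi and Namkoong becomes the smaller $\log(1/\delta)^{1-1/k}$, with the best possible constant.

The result transfers to problem (1) by a union bound. Suppose $\mathcal X$ is finite, and Theorem 2 applies at level $\delta/|\mathcal X|$. Then with probability at least $1-\delta$, the robust risk of every $x\in\mathcal X$ exceeds its empirical value by less than
$$
\phi\big(1-(\delta/|\mathcal X|)^{1/n}\big).
$$
This is the classical guarantee for a classifier with no training errors, passed through $\phi$. Here it holds for all bounded losses, whatever their training error. Since $R_P$ is 1-Lipschitz in the supremum norm, covers extend the bound to infinite classes.

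## 6. Conclusion

We have found the exact worst-case lower tail of the empirical robust objective for KL, for Cressie–Read orders between one and two, and for $\chi^2$ balls of radius above $1/2$. For all orders $k\ge1$ and all radii, Bernoulli losses determine the optimal leading constant.

Our proof does not give explicit values for $C_0$, or for $\delta_0$ when $k=2$. It leaves the identity undecided at the single boundary point $(k,\rho)=(2,1/2)$. Where the identity fails, it remains open whether the lower tail satisfies the bound of Theorem 1(a) with no error term.

## References

Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.

Agrawal, S., Koolen, W. M., and Juneja, S. Optimal best-arm identification methods for tail-risk measures. *NeurIPS*, 2021.

Aigner-Horev, E., Rosenberg, D., and Weiss, R. The sample complexity of distributionally robust PAC learning under Cressie–Read divergences. arXiv:2608.04686, 2026.

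Csiszár, I. Sanov property, generalized I-projection and a conditional limit theorem. *Annals of Probability*, 1984.

Duchi, J. C. and Namkoong, H. Robust stochastic optimization: Learning the tails. Manuscript.

Duchi, J. C. and Namkoong, H. Learning models with uniform performance via distributionally robust optimization. *Annals of Statistics*, 2021.

Greenberg, S. and Mohri, M. Tight lower bound on the probability of a binomial exceeding its expectation. *Statistics & Probability Letters*, 2014.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

Jiang, R. and Guan, Y. Data-driven chance constrained stochastic program. *Mathematical Programming*, 2016.

Kusuoka, S. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.

Levy, D., Carmon, Y., Duchi, J. C., and Sidford, A. Large-scale methods for distributionally robust optimization. *NeurIPS*, 2020.

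Li, Y. Sample average approximation for distributionally robust optimization with φ-divergences. arXiv:2604.10855, 2026.

Ming, J., Ramdas, A., Shen, Y., Wang, R., and Waudby-Smith, I. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

Owen, A. B. Empirical likelihood ratio confidence intervals for a single functional. *Biometrika*, 1988.

Shapiro, A. Distributionally robust stochastic programming. *SIAM Journal on Optimization*, 2017.

Sion, M. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
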